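# COMPLETE COUPLING THAT BOUNDING CHAINS CANNOT DETECT

Claude

*Autonomous unpublished manuscript*

Coupling from the past needs all trajectories of a Markov chain to merge, and it needs a way to notice that they have. We show that the second task can be exponentially harder than the first. Consider the standard complete coupling of the Gibbs sampler for proper $k$-colorings of an $n$ node graph of maximum degree $\Delta$, with $k$ and $\Delta$ fixed. When $k\ge 3\Delta$, all trajectories merge in $O(n\ln^2 n)$ steps with high probability. Yet when $\Delta$ is large, $k\le \Delta^2/(\ln\Delta)^7$ and the graph is a random regular graph, with high probability every resolution proof of merging has exponential length, and this remains so for exponentially many steps. The bound is unconditional. It covers bounding chains that track many nodes jointly and collections of bounding chains that split and recombine. For the Dyer–Greenhill coupling of the hard core gas model, with $\Delta$ and $\lambda\Delta$ above a constant, we show that no polynomial time method detects merging on all graphs where it occurs in $O(n\ln n)$ steps, unless NP = RP.

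**1. Introduction.** Coupling from the past [18] drives every state of a Markov chain with the same random maps and returns an exact sample once their composition is known to be constant. For a monotone chain, two extreme trajectories reveal when this happens. For other chains the usual tool is the bounding chain of Huber [14] and Häggström and Nelander [13], which keeps a list of possible colors at each node and waits for every list to become a singleton.

A bounding chain can be slow for three reasons. The Markov chain may mix slowly. It may mix quickly while the trajectories merge slowly, a possibility illustrated in [14] and [17]. Or the trajectories may have merged without the bounding chain noticing. The third failure looks like the easiest to repair, since lists discard all dependence between nodes. One can track patches of nodes jointly, as Chanal and Krauth [9] do for spin glasses, or split into cases, as is done for sink free orientations in [14]. This paper asks whether better bookkeeping can always close the gap.

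Colorings are the natural test. The bounding chain in [14] is proved to work when $k\ge\Delta(\Delta+2)$. We show that its underlying complete coupling already merges in $O(n\ln^2 n)$ steps on every graph when $k\ge3\Delta$ (Theorem 1). Our main result is that the quadratic requirement nevertheless survives, up to logarithmic factors, every refinement of the kinds just mentioned. On random regular graphs of large fixed degree, with $\Delta<k\le\Delta^2/(\ln\Delta)^7$, any method whose reasoning can be written as a resolution proof needs exponential time to detect merging for this coupling (Theorem 2).

To rule out all efficient methods requires a complexity assumption. We do this for the hard core coupling of [14], at large fixed degree and at fugacities a constant factor above the range $\lambda<2/(\Delta-2)$ treated there (Theorem 3).

The colorings bound of [14] was improved to $k>3\Delta$ by Bhandari and Chakraborty [5], to $(8/3+o(1))\Delta$ by Jain, Sah and Sawhney [15], and to $(5/2+o(1))\Delta$ by Ding, Liu, Yin and Zhou [10]. All three redesign the complete coupling. Theorem 2 shows that no resolution-based detector could have replaced that redesign. It does not restrict other couplings, or samplers such as [12] that use a known mixing time bound.

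The closest earlier lower bound is in [10]. It shows that a worst case, one step contraction condition for lists fails when $k<2.5\Delta-1$. That result allows general local couplings, but it concerns single node lists and does not bound a running time. Bhatnagar, Bogdanov and Mossel [6] prove that testing convergence is hard for chains specified by arbitrary circuits.

The proof of Theorem 2 uses the width method of Ben-Sasson and Wigderson [4] and random restrictions as in [3]. Local sparsity is used much as in the work of Beame, Culberson, Mitchell and Moore [2] on colorability. The new step is to find, inside an exponentially long run of the sampler, a space of fictitious trajectories that no small set of nodes can refute.

**2. Bounding chains and derivations.** Let $G=(V,E)$ have $n$ nodes and maximum degree $\Delta\ge2$, and write $N[v]$ for $v$ together with its neighbors. A *complete coupling* of a chain on $\Omega\subseteq C^V$ is a sequence of independent, identically distributed random maps $\phi_0,\phi_1,\ldots$ such that $\phi_0(x)$ is distributed as one step from $x$. Put $\Phi_t=\phi_{t-1}\circ\cdots\circ\phi_0$. We want to know when $\Phi_t$ is constant.

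Suppose that $\Omega$ is defined by constraints on edges, and that each map recolors one node as a function of the colors of its neighbors. Fix the first $t$ draws. A trajectory is described by *variables* $u=(v,j)$, where the value $x_u$ is the color of $v$ after its $j$th update. We call $j$ the *index*, and index $0$ gives the initial color.

A variable is *born* at its update and is *alive* until the next update of its node. Two variables *meet* if they are at adjacent nodes and are alive at a common time. The *parents* of a noninitial variable are the variables at neighboring nodes that are alive at its birth. Let $\mathcal B_v$ be the conjunction of all update equations at $v$ and all edge constraints between variables at $v$ and the variables they meet. Every trajectory satisfies every $\mathcal B_v$.

DEFINITION 1. A *clause* is a statement $\bigvee_u (x_u\in A_u)$ with each $A_u\subseteq C$. A *derivation* is a sequence of clauses, each a logical consequence of at most $\Delta$ earlier clauses and one $\mathcal B_v$. It *determines $v$ at time $t$* if it contains a clause $x_u\in\{a\}$, where $u$ is the variable at $v$ alive at time $t$.

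A derivation may be chosen after seeing all the draws, and its clauses may mix different times. The following methods all produce derivations.

1. *Ordinary bounding chains.* The statement that a new color lies in its list follows from the same statements for its parents and the update equation. This costs one clause per step.

2. *Joint lists.* Store excluded colorings of various sets of nodes. Exclude a new one by enumerating its extensions to a larger set of variables, and checking that each violates a constraint or is already excluded. The enumeration is a derivation of proportional length.

3. *Several bounding chains.* Keep a collection of product sets, starting from $C^V$. Each may be split in two at a node, advanced as in method 1, or absorbed into a larger product set. Suppose all the final sets give $x_u=a$. To a set $B$ held at time $s$, attach the clause "the state at time $s$ is outside $B$, or $x_u=a$." Read backward, these clauses form a derivation, with one clause for each set ever held.

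4. *Resolution.* Use a Boolean variable for each statement $x_u=a$. A resolution refutation of the constraints together with $x_u\ne a$, such as clause learning produces, becomes a derivation when $x_u=a$ is added to each of its clauses.

**3. Proper colorings of a graph.** Let $\Omega$ be the set of proper colorings with colors $\{1,\ldots,k\}$, where $k>\Delta$. The complete coupling in [14] proposes uniform colors until one is available. Only the order of first appearances matters, so it can be written as follows.

> *Complete coupling for the Gibbs sampler*
> 1. **Draw** a uniform node $v$ and a uniform ordering $\sigma$ of the colors
> 2. **Set** $x(v)$ to the first color of $\sigma$ that no neighbor of $v$ has

THEOREM 1. *Fix $\Delta$ and $k\ge3\Delta$. There is a constant $C_1$ such that for all large $n$ and every $n$ node graph of maximum degree $\Delta$, the map $\Phi_t$ is constant at $t=\lceil C_1n\ln^2n\rceil$ with probability at least $1-1/n$.*

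Call a $\Delta$-regular graph *locally sparse* if every set of $s\le n\Delta^{-200}$ nodes spans at most $1.01s$ edges.

THEOREM 2. *There is $\Delta_0$ such that whenever $\Delta\ge\Delta_0$ and*
$$\Delta<k\le\Delta^2/(\ln\Delta)^7,$$
*there is $c>0$ with the following property. Let $n$ be large and let $G$ be a locally sparse $\Delta$-regular graph on $n$ nodes. With probability at least $1-e^{-cn}$, for every $t\le e^{cn}$ there are at least $n/2$ nodes $v$ such that every derivation determining $v$ at time $t$ has at least $e^{cn}$ clauses, and has a clause involving at least $cn$ variables.*

LEMMA 1. *For large fixed $\Delta$, a uniformly random $\Delta$-regular graph is locally sparse with probability tending to $1$.*

PROOF. Work in the configuration model and let $j=\lfloor1.01s\rfloor+1$. Pair the half edges of a given set of $s$ nodes one at a time. Each lands in the set with conditional probability at most $2s/n$. The expected number of such sets spanning at least $j$ edges is therefore at most
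$$\binom ns\binom{\Delta s}{j}\Big(\frac{2s}n\Big)^j\le\Big[e(2e\Delta)^{1.01}(s/n)^{0.01}\Big]^s.$$
For $s\le n\Delta^{-200}$ the bracket is at most $1/2$, and for fixed $s$ it tends to $0$. Hence the sum over $s$ tends to $0$. The probability that the graph is simple is bounded away from $0$. □

PROOF OF THEOREM 1. We begin with the usual count of disagreements, as in [16]. Let two colorings differ at $D$ nodes, of which $a_v$ are neighbors of $v$. Let $A$ and $B$ be their sets of available colors at $v$. An update of $v$ gives different colors with probability
$$q_v=\frac{|A\triangle B|}{|A\cup B|}\le\frac{2a_v}{k-\Delta+1}.$$
Thus $\sum_vq_v\le\beta D$, where $\beta=2\Delta/(k-\Delta+1)<1$. Put $e^\theta=\beta^{-1/2}$ and $\gamma=(1-\sqrt\beta)^2$. The number $D'$ of disagreements after one step satisfies
$$E\,e^{\theta(D'-D)}\le1+\frac Dn\big[\beta(e^\theta-1)-(1-e^{-\theta})\big]\le e^{-\gamma D/n}.$$
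So $\exp(\theta D_t+(\gamma/n)\sum_{s\le i<t}D_i)$ is a supermartingale for $t\ge s$. Write $A_s=\sum_{i\ge s}D_i$. By monotone convergence and Markov's inequality, two states at distance $j$ at time $s$ satisfy
$$P\big(\gamma A_s/n>\theta j+b\big)\le e^{-b}.\tag{1}$$

Fix a reference trajectory. At each time at most $(nk)^j$ states lie at distance $j$ from it. Apply (1) to all of these states, for every $j\ge1$ and $s\le n^2$, with $b=j\ln(n^5k)$. The total failure probability is at most $(n^2+1)\sum_{j\ge1}n^{-4j}\le1/n$.

Outside this event, every trajectory, compared with the reference, has $A_s\le C'n(\ln n)D_s$ for all $s\le n^2$, where $C'$ is a constant. Therefore
$$A_{s+1}=A_s-D_s\le\Big(1-\frac1{C'n\ln n}\Big)A_s,\qquad A_0\le C'n^2\ln n.$$
After $O(n\ln^2n)$ steps $A_s<1$, so every trajectory has joined the reference. □

**4. The lower bound for colorings.** This section proves Theorem 2. Throughout, $\Delta$ is large and $n$ is large in terms of $\Delta$. Here $\mathcal B_v$ says two things:

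- Each variable at $v$ differs from every variable it meets.
- For each noninitial $u$ at $v$, every color preceding $x_u$ in its ordering $\sigma_u$ is the value of a parent of $u$.

We will give most variables long lists, in such a way that any choice from the lists at one node can be explained by choices at its neighbors. An exponentially long run contains places where this is impossible. There we freeze the variables to single values.

*Small sets.* Let $\kappa=\Delta^{-202}$, and call $S\subseteq V$ *small* if $|S|\le\kappa n$. A *private neighbor* of $v\in S$ is a node outside $S$ whose only neighbor in $S$ is $v$. Let $W$ be the set of nodes outside $S$ with at least two neighbors in $S$. Let $K$ be the graph on $S\cup W$ formed by the edges with at least one end in $S$. For $v\in S$, the degree $\deg_K v$ counts the neighbors of $v$ that are not private.

Call $v\in S$ *exposed* if $\deg_Kv\le1$, or if every node within distance $2$ of $v$ in $K$ has degree at most $3$ in $K$.

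LEMMA 2. *Let $S$ be small.*

(a) $\sum_{v\in S}\deg_Kv\le3|S|$.

(b) *At least $|S|/25$ nodes are exposed. If $|S|\ge2$, at least two are.*

PROOF. Local sparsity applies to $S\cup W$. Let $e_1$ count edges inside $S$ and $e_2\ge2|W|$ count edges from $S$ to $W$. Then $e_1+e_2\le1.01(|S|+e_2/2)$, which gives $2e_1+e_2\le3|S|$. This is (a).

Put $N=|S|+|W|$. From $2|W|\le1.01N$ we get $N\le2.03|S|$. Let $X$ be the number of exposed nodes, and call a node *heavy* if its degree in $K$ is at least $4$. Nodes of degree at most $1$ lie in $S$ and are exposed. Since $\sum_y(\deg_Ky-2)\le0.02N$,
$$\sum_{y\text{ heavy}}(\deg_Ky-2)\le0.02N+2X.$$
Charge each unexposed node of $S$ to a nearest heavy node, which is within distance $2$. A heavy node $y$ is charged at most $1+3\deg_Ky\le7(\deg_Ky-2)$ times. Hence $|S|-X\le0.3|S|+14X$, and $X\ge|S|/25$.

It remains to find two exposed nodes when $2\le|S|\le25$. Now $N<100$, so no subgraph of $K$ has more edges than nodes. We may assume that at most one node has degree below $2$. Delete it if it is isolated. The sum of $\deg_Ky-2$ over the remaining nodes is at most $0$, and its negative terms total at least $-1$. So no node is heavy and all of $S$ is exposed. □

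*Good cells.* Generate the updates by independent rate $1$ Poisson clocks at the nodes. Give each initial variable an auxiliary uniform ordering. Set
$$\ell=\lceil400\ln\Delta\rceil,\qquad m=\lceil\sqrt k\,\rceil.$$
For $i\ge1$, *epoch* $i$ is the time interval $[8\ell^2(i-1),8\ell^2i)$.

Two distinct variables at one node are *close* if their indices differ by less than $\ell$. Let $P_u$ be the first $m$ colors of $\sigma_u$, let $H_u$ be the first $40$, and put
$$Q_u=P_u\setminus\bigcup_{u'\text{ close to }u}P_{u'}.$$
A variable $(v,j)$ with $j\ge1$ is a *cut* if $H_u\cap P_{u'}=\varnothing$ for all distinct $u,u'$ at $v$ with indices in $[j-\ell,j+\ell]$.

For each $v$, fix in advance $50\ell$ disjoint *teams*, each consisting of $\lfloor\Delta/(50\ell)\rfloor$ neighbors of $v$. Assign $50$ teams to each residue modulo $\ell$. The teams of the variable $(v,j)$ are those assigned to $j$ modulo $\ell$, so close variables have disjoint teams.

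A *cell* is a pair $(v,i)$ of a node and an epoch. Its *window* consists of epochs $i-1$ through $i+2$, omitting epoch $0$. The cell is *good* if the following conditions hold, and *bad* otherwise.

- (G1) In each epoch of the window, each node of $N[v]$ has between $4\ell^2$ and $16\ell^2$ updates, at least one of which is a cut.
- (G2) For each neighbor $w$, neither $v$ nor $w$ is updated $\ell$ times in a row within the window without an update of the other.
- (G3) Every variable $u$ at a node of $N[v]$ that is alive during the window has $|Q_u|\ge m/2$.
- (G4) For every noninitial $u$ born at $v$ in the window, and each of its teams, there is an injection $a\mapsto w_a$ from $P_u$ into the team such that $a\in Q_p$, where $p$ is the parent of $u$ at $w_a$.

LEMMA 3. *A cell is bad with probability at most $\kappa/40$.*

PROOF. Each count in (G1) fails with probability $e^{-\Omega(\ell^2)}$. In the merged sequence of updates of $v$ and $w$, the nodes are independent fair choices. A run of length $\ell$ occurs among the first $128\ell^2$ terms in the window with probability at most $256\ell^22^{-\ell}$. This handles (G2) when the counts are right.

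Now condition on clocks with the right counts. A given variable fails to be a cut with probability at most $40(2\ell+1)^2m/k\le1/2$. Each epoch contains $\ell$ indices spaced $2\ell+1$ apart, and these are cuts independently. So an epoch has no cut with probability at most $2^{-\ell}$.

The variables close to $u$ remove at most $2\ell m$ colors, chosen independently of $P_u$. Therefore
$$P(|Q_u|<m/2)\le2^m(2\ell m/k)^{m/2}\le2^{-\ell}.$$

For (G4), condition also on $\sigma_u$ and on the sizes of the sets $Q_p$ in one team. We may assume that these sizes are at least $m/2$. By symmetry of the colors, the sets are independent and uniform given their sizes. Scan the team, matching each node to an unmatched color of $P_u$ when possible. With $s$ colors unmatched, a node succeeds with probability at least
$$1-(1-s/k)^{m/2}\ge s/(4m).$$
So this stage uses more than $\lceil4m\ell/s\rceil$ nodes with probability at most $e^{-\ell}$. These allowances sum to at most
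$$m+4m\ell(1+\ln m)=O\big(\Delta/(\ln\Delta)^{3/2}\big),$$
which is less than the size of a team.

A union bound over all these events gives at most $\Delta^22^{-\ell}\le\kappa/40$. □

Whether $(v,i)$ is bad depends only on the clocks and orderings in $N[v]$. Put $b=\lfloor\kappa n/10\rfloor$. By the bounded differences inequality, a given epoch has more than $b$ bad cells with probability $e^{-\Omega(n)}$. Take $I=\lceil e^{c_0n}\rceil$ with $c_0>0$ small. With probability $1-e^{-\Omega(n)}$, each of the first $I$ epochs has at most $b$ bad cells, and these epochs contain at least $I$ updates.

Fix such an outcome. From now on the variables and constraints are those of the first $I$ epochs. A derivation for any $t\le I$ is also a derivation in this larger system.

*Freezing.* For $1\le i\le I$, start with $Z_i=\{v:(v,i)\text{ is bad}\}$. Take $Z_i=\varnothing$ for other $i$, and write $\bar Z_i=\bigcup_{|i'-i|\le2}Z_{i'}$. A neighbor $w$ of $v$ is *spoiled for $(v,i)$* if $N[w]\setminus\{v\}$ intersects $\bar Z_i$. While there are $i\le I$ and $v\notin Z_i$ with at least $40$ spoiled neighbors, add $v$ to $Z_i$.

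LEMMA 4. *When this process stops, $|Z_i|<2b$ for every $i$.*

PROOF. Consider the first moment at which some $|Z_i|=2b$. The set $S=\bar Z_i$ has at most $10b$ nodes, so it is small. At least $b$ nodes were added to $Z_i$ by the rule. Each has at least $40$ neighbors that are not private with respect to $S$. Lemma 2(a) gives $40b\le30b$, a contradiction. □

Divide the variables at each node into *segments*. Put $j(v,1)=0$. For $i\ge2$, let $j(v,i)$ be the index of the first cut at $v$ born in epoch $i$ or later. Segment $i$ consists of the indices $j(v,i)\le j<j(v,i+1)$. A variable in segment $i$ at $v$ is *frozen* if $v\in Z_i$, and *free* otherwise. We record two facts.

(F1) *If a frozen variable at $y$ is alive during epoch $e\le I$, then $y\in Z_{e-1}\cup Z_e$.* Its segment is at most $e$. If the segment is below $e-1$, then $y$ has no cut in epoch $e-1$, so $(y,e-1)$ is bad.

(F2) *Let $u$ be free and in segment $i$ at $v$. Then $(v,i)$ is good and has at most $39$ spoiled neighbors. The lifetime of $u$ lies in epochs $i$ and $i+1$. The window of $(v,i)$ contains the lifetime of every variable meeting $u$ and the birth of every variable close to $u$.* The first assertion holds because $v\notin Z_i$. The others follow from (G1).

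Color the frozen variables in order of birth, breaking ties at time $0$ arbitrarily. Give $u$ the first color $z_u$ of $\sigma_u$ not used by an earlier frozen variable that it meets. For free $u$, put
$$L_u=Q_u\setminus\{z_{u'}:u'\text{ is frozen and meets }u\}.$$
By (F1), these frozen variables lie at spoiled neighbors. By (G2), $u$ meets at most $\ell$ variables at each neighbor. Hence $|L_u|\ge m/2-39\ell$.

The purpose of the cuts is the following property:
$$u\text{ free, }u'\text{ frozen and close to }u\quad\Longrightarrow\quad z_{u'}\notin P_u.\tag{2}$$
Indeed, the earlier variables meeting $u'$ are alive at its birth, at most one per neighbor. By (F1) and (F2) at most $39$ of them are frozen, so $z_{u'}\in H_{u'}$. Since $u$ and $u'$ lie in different segments, some cut has index within $\ell$ of both. Thus $H_{u'}\cap P_u=\varnothing$.

*Pinning.* Two distinct free variables are *nearby* if their nodes are within distance $4$ and their segment numbers differ by at most $4$. By (G1), each free variable has at most $\chi=\Delta^5$ nearby variables. A *pinning* selects a set of free variables, no two nearby, and gives each selected $u$ one color from $L_u$.

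Fix a pinning, and call the frozen and pinned variables *fixed*. The *list* of a fixed variable is its single color. The list of any other variable $u$ is $Q_u$ minus the colors of the fixed variables it meets. Let $\mathcal X$ be the product of all the lists. From (F2) and the definition of a pinning we obtain a third fact.

(F3) *For each cell $(v,i)$, at most one pinned variable within distance $2$ of $v$ is alive during the window. Also, no two pinned variables meet.*

Consequently the color of a fixed variable is absent from the list of every variable it meets. Every other variable has a list of size at least $m/2-39\ell-1>3\ell$.

Call adjacent nodes *compatible* in $x\in\mathcal X$ if any two of their variables that meet have different values.

LEMMA 5. *Let $x\in\mathcal X$, let $v$ be a node, and let $U$ be a set of at most three neighbors of $v$. Each of the following can be done without leaving $\mathcal X$.*

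(a) *Change $x$ only at $v$ so that $v$ is compatible with every node of $U$.*

(b) *If $v$ is compatible with every node of $U$, change $x$ only at the neighbors of $v$ outside $U$ so that $\mathcal B_v$ holds.*

PROOF. For (a), a fixed variable causes no conflict. Any other variable must avoid at most $3\ell$ colors and has a longer list.

For (b), we must supply parents holding the colors that precede $x_u$, for each noninitial $u$ at $v$. If $u$ is frozen, its frozen parents already hold them. So let $u$ be free, in segment $i$.

Discard the spoiled neighbors and the nodes of $U$. If the pinned variable in (F3) exists and lies at a node $y\ne v$, also discard the neighbors $w$ with $y\in N[w]$. There are at most $6$ of these, by Lemma 2(a) applied to $\{v,y\}$. At most $48$ neighbors have been discarded, so one of the $50$ teams of $u$ is intact.

Take the injection of (G4) into this team. Each color $a$ preceding $x_u$ lies in $P_u$. Give it to the parent $p$ of $u$ at $w_a$. Three points need checking.

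First, $a$ differs from the value of every variable at $v$ that meets $p$. By (G2) and (F2), such a variable is $u$ itself or some $u'$ close to $u$. Certainly $a\ne x_u$. If $u'$ is free, then $x_{u'}\in Q_{u'}$, which is disjoint from $P_u$. If $u'$ is frozen, use (2).

Second, $a$ is in the list of $p$. Since $w_a$ was not discarded, (F1)–(F3) show that $p$ is not fixed and that every fixed variable meeting $p$ lies at $v$. We have $a\in Q_p$, and we have just seen that $a$ differs from the colors of those variables.

Third, $p$ receives only one color. Two variables at $v$ with a common parent are close, so they use disjoint teams.

Finally, choose the remaining variables at the neighbors outside $U$ so as to avoid conflicts with $v$, as in (a). □

LEMMA 6. *Let $S$ be small and $v\in S$ exposed. Suppose $x\in\mathcal X$ satisfies $\mathcal B_s$ for all $s\in S\setminus\{v\}$. Then some $x'\in\mathcal X$ satisfies $\mathcal B_s$ for all $s\in S$, and agrees with $x$ on $S\setminus\{v\}$ and at all nodes at distance more than $3$ from $v$.*

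PROOF. A private neighbor of $s$ appears in no constraint of $S$ except $\mathcal B_s$. Also, $v$ is already compatible with its neighbors in $S$, because their constraints hold.

Suppose $\deg_Kv\le1$. If $v$ has a neighbor $w\in W$, then $v$ has no neighbor in $S$, so it appears in no other constraint of $S$. In that case use Lemma 5(a) to make $v$ compatible with $w$. In either case, now apply Lemma 5(b), changing only the private neighbors of $v$.

Otherwise all nodes within distance $2$ of $v$ in $K$ have degree at most $3$. For each neighbor $w\in W$ of $v$, use Lemma 5(a) to make $w$ compatible with all its neighbors in $S$. Let $s$ be $v$, or a node of $S$ adjacent to one of these $w$. Then $s$ has at most three neighbors that are not private, and it is compatible with each. Apply Lemma 5(b) to each such $s$, changing only its private neighbors. □

Let $M=\lfloor\kappa n/(2\Delta)\rfloor$. Call a clause *wide* if at least $M/(50\Delta^3)$ free variables $u$ have $A_u\cap L_u\ne\varnothing$. This notion does not depend on the pinning.

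LEMMA 7. *Let $u_0$ be free and not pinned. Every derivation of a clause $x_{u_0}\in\{a\}$ contains a wide clause that is false somewhere on $\mathcal X$.*

PROOF. For a clause $\Gamma$, let $\mu(\Gamma)$ be the least size of a set $S$ such that the constraints $\mathcal B_s$, $s\in S$, imply $\Gamma$ on $\mathcal X$.

Let $v_0$ be the node of $u_0$. Choose values at $v_0$ from the lists with $x_{u_0}\ne a$. For every small $S$ containing $v_0$, these values extend to a point of $\mathcal X$ satisfying the constraints of $S$. For $S=\{v_0\}$ this is Lemma 5(b). For larger $S$, Lemma 2(b) gives an exposed $v\ne v_0$, and we apply induction to $S\setminus\{v\}$ and then Lemma 6. Thus the clause $x_{u_0}\in\{a\}$ has $\mu>\kappa n-1>M$.

Let $\Gamma$ be the first clause in the derivation with $\mu(\Gamma)>M$. By Definition 1, $\mu(\Gamma)\le\Delta M+1\le\kappa n$. Take $S$ attaining $\mu(\Gamma)$, and let $v\in S$ be exposed. By minimality, some $x\in\mathcal X$ satisfies the constraints of $S\setminus\{v\}$ and falsifies $\Gamma$. The point $x'$ of Lemma 6 satisfies $\Gamma$. So some variable $u$ within distance $3$ of $v$ has $x_u\notin A_u$ and $x'_u\in A_u$. This variable is free and has $A_u\cap L_u\ne\varnothing$.

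There are at least $M/25$ exposed nodes, and one variable serves at most $2\Delta^3$ of them. Hence $\Gamma$ is wide. □

PROOF OF THEOREM 2. Fix $t\le I$. By (F1) and Lemma 4, at all but at most $4b\le n/2$ nodes the variable alive after $t$ updates is free. Let $u_0$ be such a variable, and take a derivation that determines it. Lemma 7 with the empty pinning gives a clause with $\Omega(n)$ variables.

For the length, choose a random pinning. Select each free variable independently with probability $1/(2\chi)$. Pin each selected $u$ that has no selected nearby variable, using a uniform color of $L_u$. If $A_u\cap L_u\neq\varnothing$, then $u$ is pinned to a color of $A_u$ with probability at least $1/(4\chi k)$.

In a wide clause, greedily choose a fraction at least $(\chi+1)^{-2}$ of these variables so that the sets consisting of each one and its nearby variables are disjoint. The corresponding events are independent, and any one of them makes the clause true on all of $\mathcal X$. So a given wide clause is false somewhere on $\mathcal X$ with probability at most $e^{-c_1n}$, for some $c_1>0$ depending only on $\Delta$ and $k$.

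The variable $u_0$ is pinned with probability at most $1/2$. If the derivation had fewer than $e^{c_1n}/2$ clauses, some pinning would leave $u_0$ unpinned and make every wide clause true on $\mathcal X$. This contradicts Lemma 7. Taking $c$ small enough finishes the proof. □

**5. The hard core gas model.** Here the states are the independent sets $A$ of a graph, with $\pi(A)\propto\lambda^{|A|}$. We use the complete coupling given in [14] for the chain of Dyer and Greenhill [11], with swap probability $p$.

> *Complete coupling for the Dyer–Greenhill chain*
> 1. **Draw** a uniform node $y$ and a uniform $U\in[0,1]$
> 2. **If** $U>\lambda/(1+\lambda)$, delete $y$ from $A$
> 3. **Else if** $y$ has no neighbor in $A$, add $y$
> 4. **Else if** $U<p\lambda/(1+\lambda)$ and $y$ has exactly one neighbor in $A$, replace that neighbor by $y$

Call a draw an *insertion attempt* if $U<\lambda/(1+\lambda)$, and a *swap attempt* if $U<p\lambda/(1+\lambda)$.

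THEOREM 3. *For each $p\in(0,1]$ there is $K_0$ such that the following holds for every fixed $\Delta\ge K_0$ and $\lambda\ge K_0/\Delta$. There are constants $C_2,c>0$ and a polynomial time map from Boolean formulas to graphs of maximum degree at most $\Delta$ such that, with $n$ the number of nodes:*

(a) *If the formula is unsatisfiable, $\Phi_t$ is constant at $t=\lceil C_2n\ln n\rceil$ with probability at least $1-1/n$.*

(b) *If the formula is satisfiable, $\Phi_t$ is constant with probability at most $2te^{-cn}$ for every $t$.*

A *detector* is an algorithm that reads a graph and the draws $\phi_0,\ldots,\phi_{t-1}$, and accepts only if $\Phi_t$ is constant.

COROLLARY 1. *Let the parameters be rational and as in Theorem 3. Suppose that for some polynomial $t(n)$, a polynomial time detector accepts with probability at least $1/2$ on every graph of maximum degree at most $\Delta$ satisfying the conclusion of* (a). *Then* NP = RP. *If the detector is allowed to be nondeterministic, the polynomial hierarchy collapses.*

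PROOF. Build the graph, generate $t(n)$ draws and run the detector. It accepts with probability at least $1/2$ for unsatisfiable formulas and $o(1)$ for satisfiable ones. Thus NP $\subseteq$ BPP, which implies NP = RP. In the nondeterministic case the same test shows coNP $\subseteq$ AM, which collapses the hierarchy [7]. □

The construction uses two published results.

*Independent sets* [1]. There are constants $0<\beta<\alpha<1$ such that for each $h\ge1$, a polynomial time map takes formulas to graphs $H$ whose degree is bounded in terms of $h$. The largest independent set contains at least a fraction $\alpha^h$ of the nodes if the formula is satisfiable, and at most a fraction $\beta^h$ otherwise. This is the derandomized graph product applied to the PCP theorem.

*Lossless expanders* [8]. There is $c_2\in(0,1]$ such that for each fixed $s\ge2$ and each large power of two $N$, one can construct in polynomial time a bipartite graph with the following properties. It has $N$ left nodes, $N2^{-s}$ right nodes and left degree $d\le\exp(O(\ln^3s))$. Every set $S$ of at most $c_2N2^{-s}/d$ left nodes has at least $3d|S|/4$ neighbors.

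The idea is to make swap moves act like erasure decoding on an expander code (compare [19]). The other moves are controlled by counting space-time clusters, in the spirit of Toom [20].

PROOF OF THEOREM 3. *The graph.* Let $L$ be the node set of $H$. Taking disjoint copies, we may assume that $|L|$ is large and at least the length of the formula. Let $s$ be least with $2^{2-s}\le\alpha^h$. Take the expander with $|L|\le N<2|L|$, and keep $|L|$ of its left nodes, identified with $L$.

Split the right nodes into nodes of degree at most $d2^s$, and delete isolated ones. This at most doubles their number and does not reduce expansion. Call the resulting right side $R$, so that $|R|\le\alpha^h|L|$.

Put $J=\lfloor c_2N2^{-s}/d\rfloor$. Since $d=e^{o(h)}$ and $2^{-s}>\alpha^h/8$, we can fix $h$ so that $J\ge\beta^h|L|$. Two left nodes share a neighbor, so expansion forces $d\ge2$. Hence every $S\subseteq L$ with $|S|\le J$ has at least $3|S|/2$ neighbors in $R$. In particular $|R|>J$. Moreover at least $d|S|/2$ nodes of $R$ have exactly one neighbor in $S$. So at least half the nodes of $S$ have a private neighbor in $R$.

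Let $G_0$ be the union of $H$ and this bipartite graph, and let $D_0$ bound its degree. Obtain $G$ by replacing each node of $L$ with a clique of size $q$, and each node of $R$ with a clique of size $\rho q$. Join two cliques completely when their nodes are adjacent in $G_0$.

The integer $\rho$ is chosen below and depends only on $p$. Choose $a_0\ge1$ with $a_0^{\beta^h/2}\ge8\rho$, and put $q=\lceil a_0/\lambda\rceil$. The degree of $G$ is at most $(D_0+1)\rho q$. This is at most $\Delta$ if we take $K_0=2(D_0+1)\rho a_0$.

*Proof of* (b). Put $a=q\lambda\ge a_0$. The occupied cliques form an independent set $A_0$ of $G_0$. The states giving $A_0$ have total weight $a^{|A_0|}\rho^{|A_0\cap R|}$. Let $\Omega_-$, $\Omega_0$ and $\Omega_+$ be the sets of states in which $|A_0\cap L|$ is less than, equal to and greater than $J$.

On $\Omega_0$, expansion gives $|A_0|\le|R|-J/2$. So $\Omega_0$ has weight at most $(4\rho)^{|L|}a^{|R|-J/2}$. Each of $\Omega_-$ and $\Omega_+$ has weight at least $a^{|R|}$: use $A_0=R$ for the first and a largest independent set of $H$ for the second. Hence $\pi(\Omega_0)/\pi(\Omega_\pm)\le2^{-|L|}$.

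Start two trajectories from $\pi$ conditioned on $\Omega_-$ and on $\Omega_+$. By stationarity, each lies in $\Omega_0$ at any given time with probability at most $2^{-|L|}$. A step changes $|A_0\cap L|$ by at most one, so they cannot merge unless one visits $\Omega_0$. Since $n\le2\rho q|L|$, this proves (b).

*Proof of* (a). Now every independent set of $H$ has at most $J$ nodes. Call two nodes of $L$ *linked* if they are adjacent in $H$ or share a neighbor in $R$. Each is linked to at most $D$ others, where $D$ is an absolute constant.

Run the updates in continuous time, scaled so that each clique of $L$ receives insertion attempts at a small rate $\varepsilon$. Each clique of $R$ then receives swap attempts at rate $p\rho\varepsilon$. Choose $\rho$ so that $D_0e^{-p\rho\varepsilon}\le\varepsilon$.

Let $T=\lceil12\ln n\rceil$. A *site* is a pair $(v,i)$ with $v\in L$ and *layer* $0\le i\le T$. Two sites are adjacent if their nodes are equal or linked and their layers differ by at most one. The degree of this graph is at most $D'=3D+2$.

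For $i\ge1$, call $(v,i)$ *noisy* if during $(i-1,i]$ the clique $v$ receives an insertion attempt, or some neighbor of $v$ in $R$ receives no swap attempt. This has probability at most $2\varepsilon$, independently over any family of pairwise nonadjacent sites.

Let $\eta=1/(8D+10)$. The expected number of connected sets of $j$ sites in layers $1,\ldots,T$ with at least $\eta j$ noisy members is at most
$$nT(2eD')^j(2\varepsilon)^{\eta j/(D'+1)}\le nTe^{-j},$$
provided $\varepsilon$ is a small enough absolute constant. Put $j_0=\lceil3\ln n\rceil$. With probability at least $1-1/(2n)$, no such set exists with $j\ge j_0$. We show that on this event any two trajectories agree at time $T$.

Fix two trajectories. Mark all of layer $0$. For $i\ge1$, mark $(v,i)$ if it is noisy or if $v$ is occupied in either trajectory at time $i-1$. Thus $(v,i)$ is marked whenever $v$ is occupied at some time in $[i-1,i]$. A site is *rooted* if a path of marked sites joins it to layer $0$. We claim that at all times in $[i-1,i]$:

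- (i) if the trajectories differ on a clique $v\in L$, then $(v,i)$ is rooted;
- (ii) if they differ on a clique $r\in R$, then $(v,i-1)$ or $(v,i)$ is rooted for some neighbor $v$ of $r$.

Both statements hold at time $0$. A new difference requires an insertion attempt at a clique where the trajectories already differ, on that clique or on an adjacent one. There are two cases.

If the attempt is at $v\in L$, then $(v,i)$ is marked, and (i) or (ii) shows that it is rooted. This covers new differences at $v$ and at its neighbors in $R$. A neighbor in $L$ that loses a particle was occupied, so its site in layer $i$ is marked and hence rooted.

If the attempt is at $r\in R$, then (i) or (ii) gives a neighbor of $r$ with a rooted site in layer $i-1$ or $i$. This covers a new difference at $r$. A clique of $L$ that loses a particle is equal or linked to that neighbor and has a marked site in layer $i$. That site is therefore rooted.

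It remains to pass from $i$ to $i+1$. Statement (i) carries over because a clique on which the trajectories differ is occupied in one of them. For (ii), suppose no neighbor of $r$ has a marked site in layer $i$. Then all its neighbors are empty throughout $[i-1,i]$, and $r$ receives a swap attempt. After this attempt both trajectories occupy the same node of $r$, and they agree on $r$ through time $i$. So if they differ on $r$ at time $i$, some neighbor has a marked site in layer $i$, which is rooted by (ii). This proves the claim.

Suppose the trajectories differ at time $T$. By the claim and the last argument, some site in layer $T$ is rooted. For $1\le g\le T$, let $W_g$ be its component among the marked sites in layers $g,\ldots,T$. This component intersects each of those layers, so $|W_g|\ge T-g+1$.

Fix $g\le T-j_0$ and one of the two trajectories. Among the nodes $v$ with $(v,i)\in W_g$, let $S_i$ be those occupied at time $i-1$, and let $B_i$ be those for which $(v,i)$ is noisy. For $g\le i<T$ we have $S_{i+1}\subseteq S_i\cup B_i$.

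The set $S_i$ is independent in $H$, so at least half its nodes have a private neighbor in $R$. Let $v$ be such a node, with private neighbor $r$, and suppose $v$ is not equal or linked to a node of $B_i$. Every marked site in layer $i$ whose node is linked to $v$ belongs to $W_g$. Hence the other neighbors of $r$ are empty throughout $[i-1,i]$ in this trajectory. Since $(v,i)$ is not noisy, $r$ receives a swap attempt. This empties $v$ if it is still occupied, and $v$ is not refilled by time $i$. Therefore
$$|S_{i+1}|\le\tfrac12|S_i|+(D+1)|B_i|.$$

Let $w_g$ be the number of sites of $W_g$ in layer $g$. Summing over $i$ and over both trajectories gives
$$|W_g|\le4w_g+(4D+5)\sum_i|B_i|\le4w_g+\tfrac12|W_g|,$$
where the second inequality uses $|W_g|\ge j_0$. So $w_g\ge|W_g|/8$. Since $W_{g+1}$ is contained in $W_g$ with layer $g$ removed, $|W_{g+1}|\le\frac78|W_g|$. Also $|W_1|\le8w_1\le8n$. It follows that $1\le8n(7/8)^{T-j_0}$, which is false for large $n$.

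Thus all trajectories agree at time $T$. Each node is updated at a constant rate. For suitable $C_2$, at most $C_2n\ln n$ steps occur by time $T$, except with probability $1/(2n)$. □

**6. Extensions and open problems.** For the standard coupling of colorings on random regular graphs, Theorem 2 and [14] locate the number of colors needed for efficient detection by derivations at $\Delta^{2-o(1)}$, while $3\Delta$ colors suffice for merging. We have not optimized the power of the logarithm, and the degree required by our proof is very large.

Theorem 2 concerns derivations only. Can spectral or semidefinite methods detect merging for this coupling when $k$ is a constant multiple of $\Delta$? A reduction like that of Theorem 3 cannot settle this, because by Theorem 1 there are no slowly merging graphs once $k\ge3\Delta$. Any hardness would have to come from the draws themselves.

We do not know whether $n\ln^2n$ in Theorem 1 can be replaced by $n\ln n$. For the hard core gas model, our proof needs a positive swap probability and a large constant $K_0$. It would be interesting to treat the plain Gibbs sampler, and to find the smallest fugacity at which fast merging becomes hard to detect.
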